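\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\spanv}[1]{\mathrm{sp}(#1)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{On Value Iteration Convergence in Sparse Random MDPs\\ and Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives an average-case analysis of Value Iteration on sparse MDPs and turn-based stochastic games, uniformly in the discount factor $\gamma$ and including the average-reward case. Suppose that each action leads to $b\ge2$ random, equally likely states out of $n$, and that the rewards are independent with a symmetric, log-concave, log-Lipschitz density. Then, with high probability, the error initially decays at exactly the rate $\gamma/\sqrt b$, the asymptotic rate is at most $\gamma(1/\sqrt b+o(1))$, and an optimal policy is found in $O(\log n)$ iterations.
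\end{abstract}

\section{Introduction} \label{sec:introduction}

Markov decision processes (MDPs) are the standard model of sequential decision making, and Value Iteration is the simplest way to solve them. Its textbook guarantee is that each iteration shrinks the error by the discount factor $\gamma$. This is tight in the worst case, and it says nothing for the average reward criterion, where $\gamma=1$. The span of the error can shrink faster. Once the optimal policy has been identified, the rate is governed by the second eigenvalue of its transition matrix \cite{morton}, and undiscounted Value Iteration converges geometrically whenever it converges \cite{schweitzer}. Mustafin, Olshevsky and Paschalidis \cite{mop} proved a rate below $\gamma$ from the start when the optimal policy is unique, irreducible and aperiodic; see \cite{absolute,revisiting,lee} for later work. These results assume that the optimal policy mixes, or express the rate through its properties. They do not say what the rate is on a typical instance.

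\subsection{Motivation and contribution} \label{ssec:motivation}

The work \cite{mop} is motivated by an experiment: on a random MDP, the rate of Value Iteration stays away from one as $\gamma\to1$. The bound proved there does not account for the size of this effect, since it improves on $\gamma$ by an amount exponentially small in the number of states $n$. For dense transition matrices whose rows overlap, the one-step ergodic coefficient gives an explanation \cite[Section 6.6]{puterman}. For sparse ones it does not. When each action has a bounded number of random successors, as in the usual random benchmarks \cite{archibald}, this coefficient equals one. Moreover, some states cannot be entered at all, so no policy is irreducible.

We prove the effect for sparse random instances and identify the rate. Let each action move to $b\ge 2$ random states with probabilities $p_1,\dots,p_b$, and put
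\[
\theta=(p_1^2+\dots+p_b^2)^{1/2},
\]
so that $\theta=1/\sqrt b$ for equal probabilities. When $\epsilon(1-\gamma)\ge n^{-c}$, the number of iterations needed to certify accuracy $\epsilon$ drops from
\[
\mathcal O\left(\frac{\log(1/\epsilon)+\log(1/(1-\gamma))+\log\log n}{\log(1/\gamma)}\right)
\quad\text{to}\quad
\frac{\log(1/\epsilon)+\log(1/(1-\gamma))+\mathcal O(\log\log n)}{\log(1/\gamma)+\log(1/\theta)},
\]
and the leading constant is exact. For every $\gamma\le1$ and every $\epsilon$, the span of the error falls below $\epsilon$ in $\mathcal O(\log(1/\epsilon)+\log\log n)$ iterations. An exactly optimal policy appears after $\mathcal O(\log n)$ iterations, and all nontrivial eigenvalues of its transition matrix have modulus at most $\theta+o(1)$. The number $\theta$ does not depend on the number of actions, on the reward law within the class we consider, or on whether there are one or two players.

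Related spectral and mixing bounds are known for random walks on random digraphs \cite{bcs,coste21}, where there is no control. The new difficulty is that the optimal policy is selected from exponentially many policies by looking at the whole instance. For deterministic transitions, Madani \cite{madani} observed fast convergence on random sparse graphs experimentally, and Loff and Skomra \cite{loff} proved smoothed polynomial bounds for variants of Value Iteration. In the worst case, stochastic games can now be solved in polynomial time of high degree by an algorithm of OpenAI (see \cite{fearnley,lu}). Our result says that on random instances plain Value Iteration takes $\mathcal O(n\log n)$ arithmetic operations.

The proofs use several known ideas. The tree model is a max-type recursive distributional equation \cite{aldous}. We analyze it with the score identity of Stam and Blachman \cite{blachman} and a monotonicity property going back to Efron \cite{efron}. Conditioning an instance on its solution is a form of the Kac--Rice formula and of the planting method for random constraint satisfaction \cite{achlioptas}. Bounding a spectral radius through the characteristic polynomial is the method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg}, applied to sparse matrices by Coste \cite{coste23}.

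\section{Problem formulation} \label{sec:formulation}

\begin{algorithm}[t]
\caption{Value Iteration algorithm}
\label{alg:vi}
\begin{algorithmic}
\STATE {\bfseries Parameters} Learning rate $\alpha\in(0,1]$, threshold $H$, initial vector $V_0$.
\FOR{$t=0,1,2,\dots$}
\STATE Compute $V_{t+1}=(1-\alpha)V_t+\alpha TV_t$.
\IF{$\spanv{V_{t+1}-V_t}\le H$}
\STATE Output a greedy policy of $V_t$ and stop.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The state set is $\mathcal S=\{1,\dots,n\}$. In each state a maximizing player picks $i\le k$, and then a minimizing player picks $i'\le k'$. We call the pair $a=(i,i')$ an action, so there are $m=kk'$ actions per state. The case $k'=1$ is an MDP. Action $a$ in state $s$ earns the reward $r(s,a)$ and moves to the state $X_j(s,a)$ with probability $p_j$, for $j=1,\dots,b$. Here $b\ge2$ and all $p_j$ are positive, so
\[
p_*:=\max_jp_j<\theta<1 .
\]
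Write $P_a(s)V=\sum_jp_jV(X_j(s,a))$ and $\val(q)=\max_i\min_{i'}q_{(i,i')}$. For $\gamma\in(0,1]$, the \emph{action values} of $V$ and the Bellman operator are
\[
q(s,a)=r(s,a)+\gamma P_a(s)V,\qquad (TV)(s)=\val\big(q(s,\cdot)\big).
\]
A greedy policy of $V$ attains all these maxima and minima. The \emph{gap} of $V$ at $s$ is $\min_{a\ne a'}|q(s,a)-q(s,a')|$. If it is positive, exactly one action has value $(TV)(s)$, and we call it \emph{selected}. Whether $a$ is selected depends only on the signs of the differences $q(s,a')-q(s,a)$.

For a vector or a bounded function $F$, let $\spanv F=\sup F-\inf F$. We write $V^*$ for a vector such that $TV^*-V^*$ is constant. In the discounted case $\gamma<1$, it is the optimal value up to an additive constant. In the average reward case $\gamma=1$, it is a bias vector, and its existence is part of our claims. In both cases its greedy policy $\pi^*$ is optimal. We denote the transition matrix of $\pi^*$ by $P^*$ and the error by $e_t=V_t-V^*$. A policy is $\epsilon$-optimal if it guarantees each player the optimal value up to $\epsilon$ from every state.

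We analyze two versions of Algorithm \ref{alg:vi}:
\begin{itemize}
\item \textbf{Classical algorithm}: $\alpha=1$ and $V_0=0$.
\item \textbf{Synchronous with learning rate}: $\alpha\in(0,1]$ and $V_0$ is arbitrary.
\end{itemize}

\section{Main results} \label{sec:main}

\subsection{Classical algorithm} \label{ssec:classical}

\begin{assumption} \label{ass:graph}
\textbf{Random transitions:} The successors $X_j(s,a)$ are independent and uniform on $\mathcal S$.
\end{assumption}

\begin{assumption} \label{ass:rewards}
\textbf{Random rewards:} The rewards are independent of each other and of the successors. They have a common even density $\varphi>0$ such that $\log\varphi$ is concave and Lipschitz.
\end{assumption}

Examples are the logistic and Laplace laws, and also uniform or Gaussian rewards with an arbitrarily small fixed amount of Laplace noise added. Adding a constant to all rewards changes none of the results.

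The parameters $k,k',b,p,\varphi$ are fixed and $n\to\infty$. The discount factor $\gamma\in(0,1]$ may depend on $n$ in any way. ``With high probability'' means with probability tending to one. The constants $c,C>0$ and $\tau\in(0,1)$ in this section depend only on $k,k',b,p,\varphi$.

The first theorem says that optimization does not spoil the mixing of a random graph.

\begin{theorem} \label{thm:spectrum}
\textbf{Mixing of the optimal policy:} Let Assumptions \ref{ass:graph} and \ref{ass:rewards} hold, and fix $\rho\in(\theta,1)$. With high probability, $V^*$ exists and is unique up to an additive constant, all its gaps exceed $n^{-2}$, and
\[
\spanv{(P^*)^tF}\le n^4\rho^t\,\spanv F\qquad\text{for all }F\in\mathbb R^n\text{ and }t\ge0 .
\]
In particular, all eigenvalues of $P^*$ but one have modulus at most $\rho$.
\end{theorem}

The second theorem covers the whole run, including the period in which the greedy policy still changes.

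\begin{theorem} \label{thm:main}
Convergence of the \textbf{Classical algorithm:} Let Assumptions \ref{ass:graph} and \ref{ass:rewards} hold, and fix $\rho\in(\theta,1)$. With high probability,
\begin{align}
c\,(\gamma\theta)^t\le\spanv{e_t}&\le C(\gamma\theta)^t\log n&&\text{for }0\le t\le c\log n,\label{eq:sharp}\\
\spanv{e_t}&\le C(\gamma\tau)^t\log n&&\text{for all }t\ge0,\label{eq:uniform}\\
\spanv{e_t}&\le n^C(\gamma\rho)^t&&\text{for all }t\ge0.\label{eq:late}
\end{align}
The same bounds hold for $\spanv{V_{t+1}-V_t}$. For $t\ge C\log n$, the greedy policy of $V_t$ is $\pi^*$.
\end{theorem}

\begin{proof}
Both theorems are proved in Subsection \ref{ssec:final}.
\end{proof}

A chain with $b$ successors per state cannot spread over the state space in fewer than about $\log_bn$ steps. Bound \eqref{eq:sharp} shows that the values converge well before that. The early speed-up comes from the averaging of independent rewards.

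\begin{corollary} \label{cor:discounted}
In the discounted case, set $H=\epsilon(1-\gamma)$ with $\epsilon\le1$. With high probability, the classical algorithm outputs an $\epsilon$-optimal policy after at most
\begin{equation}\label{eq:count}
2+\min\left\{\frac{\log(1/H)+\log\log n+C}{\log(1/\gamma)+\log(1/\tau)},\
\frac{\log(1/H)+C\log n}{\log(1/\gamma)+\log(1/\rho)}\right\}
\end{equation}
iterations. If $H\ge n^{-c}$, the number of iterations equals
\begin{equation}\label{eq:exactcount}
\frac{\log(1/H)+\mathcal O(\log\log n)}{\log(1/\gamma)+\log(1/\theta)}+\mathcal O(1).
\end{equation}
\end{corollary}

\begin{proof}
The counts follow from the bounds on $\spanv{V_{t+1}-V_t}$. Let $l$ and $u$ be the smallest and largest entries of $TV_t-V_t$. By monotonicity, the fixed point of $T$ lies between $TV_t+\gamma l/(1-\gamma)$ and $TV_t+\gamma u/(1-\gamma)$. Fixing either player's greedy strategy gives an operator that agrees with $T$ at $V_t$, so its fixed point lies in the same interval.
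\end{proof}

\begin{corollary} \label{cor:average}
In the average reward case, set $H=\epsilon\le1$. With high probability, the classical algorithm outputs an $\epsilon$-optimal policy, and \eqref{eq:count} and \eqref{eq:exactcount} hold with $\gamma=1$.
\end{corollary}

\begin{proof}
In the notation of the previous proof, the optimal average reward and the average rewards guaranteed by the greedy strategies all lie in $[l,u]$.
\end{proof}

\subsection{Synchronous with learning rate} \label{ssec:lr}

The asymptotic bound does not depend on the initial vector, and it extends to every learning rate.

\begin{theorem} \label{thm:lr}
Convergence of the \textbf{Synchronous algorithm with a learning rate:} Let Assumptions \ref{ass:graph} and \ref{ass:rewards} hold, and fix $\rho\in(\theta,1)$. With high probability, simultaneously for all $V_0\in\mathbb R^n$ and $\alpha\in(0,1]$,
\[
\limsup_{t\to\infty}\spanv{e_t}^{1/t}\le1-\alpha+\alpha\gamma\rho .
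\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:lr}.
\end{proof}

\section{Proofs} \label{sec:proofs}

\subsection{Key idea of the proofs} \label{ssec:idea}

For the classical algorithm, put $\Delta_t=\gamma^{-t}(V_{t+1}-V_t)$. Since $\val(q)-\val(q')$ lies between the smallest and largest entries of $q-q'$, we have
\begin{equation}\label{eq:residual}
\Delta_t=M_t\Delta_{t-1},
\end{equation}
where row $s$ of $M_t$ is a convex combination of the rows $P_a(s)$. If $V_t$ and $V_{t-1}$ select the same action at $s$, we take the row of that action.

The proof has three steps. For $c\log n$ iterations the algorithm sees essentially a tree. There $\Delta_t$ is an average over leaves, with weights whose squares sum to $\theta^{2t}$. The selection of actions biases this average, but log-concavity makes the variation of the bias decay at the faster rate $\theta^2$. This brings the residual down to $n^{-c}$.

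To go beyond the tree, we sample the solution first and the instance second. Given the solution, the states are independent, apart from a weight equal to one value of the characteristic polynomial of $P^*$ with its trivial root removed. One estimate on this polynomial then shows both that the weight is harmless and that there are no large eigenvalues.

Finally, once the error is $n^{-c}$, only a sparse set of states can still change their action. The matrices $M_t$ therefore inherit the mixing of the optimal policy.

From now on $c,C$ may change from line to line, but never depend on $n$, $t$ or $\gamma$. Let $\Lambda$ be the least Lipschitz constant of $\log\varphi$. Symmetry and concavity give $\E e^{x|r|}<\infty$ for all $x<\Lambda$. Put $\beta=p_*\Lambda$ and fix $\beta'\in(\beta,\Lambda)$.

We use three standard facts about log-concave laws on the line \cite{bobkov,saumard}.
\begin{itemize}
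\item[(F1)] They are closed under scaling, convolution and weak limits. Their distribution and survival functions are log-concave.
\item[(F2)] If $Y$ is log-concave with variance at most $v^2$, then $\E e^{|Y-\E Y|/(Cv)}\le2$ for an absolute $C$.
\item[(F3)] A Lipschitz function $F$ of independent copies of a log-concave variable $r$ satisfies $\Var F\le12\Var(r)\E\|\nabla F\|_2^2$.
\end{itemize}

\subsection{Value Iteration on a tree} \label{ssec:tree}

Consider the tree with root $o$ in which every node has $m$ independent rewards and $mb$ distinct children. Fix $t$ and $\lambda\in[0,1]$. The nodes at depth $t$ are the leaves, and have height zero. Give each leaf the value $\lambda\xi$, where $\xi$ is $\val$ of its rewards, and compute the other values by the Bellman update. The root receives $V_t(o)$ when $\lambda=0$, and $V_{t+1}(o)$ when $\lambda=1$. Let $Y^{(i)}$ be the value of a fixed node of height $i$.

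A node $x$ is \emph{selected} if it is reached from $o$ by selected actions. Its weight $\omega_x$ is then the product of the $p_j$ along its path, and otherwise $\omega_x=0$. At depth $i$, the weights sum to one and their squares sum to $\theta^{2i}$.

One step of the recursion takes independent copies $Y_1,\dots,Y_b$ of the current value and forms
\[
Q=r+\gamma\sum_jp_jY_j .
\]
Let $f$ be the density of $Q$. The next value is $\val$ of $m$ independent copies of $Q$; call its density $g^+$.

\begin{lemma}\label{lem:laws}
If the $Y_j$ are log-concave, then $f$ and $g^+/f$ are log-concave, and $\log g^+$ is $m\Lambda$-Lipschitz. For every $x<\Lambda$, the moments $\E\exp(x|Y^{(i)}-\E Y^{(i)}|)$ are bounded uniformly in $i,\lambda,\gamma$.
\end{lemma}

\begin{proof}
The density $f$ is log-concave by (F1), and $\log f$ is $\Lambda$-Lipschitz because $f$ is a mixture of translates of $\varphi$. Taking the minimum of $k'$ copies multiplies a density by $k'$ times the $(k'-1)$th power of its survival function. Taking the maximum of $k$ copies does the same with $k$ and the distribution function. These two functions inherit log-concavity and the log-Lipschitz constant from the density. This proves the first claim, and shows that every $Y^{(i)}$ is log-concave.

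The gradient of $Y^{(i)}$ with respect to the rewards has squared norm at most $\sum_{j\ge0}\theta^{2j}$. By (F3) and (F2), the moment bound holds for some $x>0$. Moreover,
\begin{equation}\label{eq:bootstrap}
\E e^{x|Y^{(i+1)}-\gamma\E Y^{(i)}|}\le m\,\E e^{x|r|}\,\Big(\E e^{p_*x|Y^{(i)}-\E Y^{(i)}|}\Big)^b .
\end{equation}
After recentering by Jensen's inequality, the bound at $p_*x$ thus implies the bound at $x<\Lambda$; height zero is immediate. Finitely many such steps reach any $x<\Lambda$.
\end{proof}

Given $Q=x$, the law of $(Y_1,\dots,Y_b)$ has density $\varphi(x-\gamma\sum_jp_jy_j)/f(x)$ relative to its unconditional law. Let $\mu=\E Y_1$. Comparing both the numerator and the denominator with $\varphi(x-\gamma\mu)$ gives
\begin{equation}\label{eq:dom}
c\prod_je^{-\beta|y_j-\mu|}\le\frac{\varphi(x-\gamma\sum_jp_jy_j)}{f(x)}\le C\prod_je^{\beta|y_j-\mu|}\qquad\text{for all }x .
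\end{equation}
This uses only a bound on $\E e^{\beta|Y_1-\mu|}$, so it also applies to discrete laws. Define the Markov operator
\[
(\mathcal KF)(x)=\E\Big[\sum_jp_jF(Y_j)\,\Big|\,Q=x\Big].
\]

\begin{lemma}\label{lem:meanfield}
Let $\mathcal K_1,\dots,\mathcal K_\ell$ belong to consecutive steps of the recursion, with $\gamma\in[0,1]$. Suppose that the input of every step has a log-concave, $m\Lambda$-log-Lipschitz density with $\E e^{\beta|Y_1-\mu|}\le C$. Then every bounded $F$ satisfies
\[
\spanv{\mathcal K_\ell\cdots\mathcal K_1F}\le C\theta^{2\ell}\,\spanv F .
\]
\end{lemma}

\begin{proof}
If $\gamma=0$ then $\mathcal KF$ is constant, so let $\gamma>0$. Consider one step with input density $g$. Its score $\sigma_g=-(\log g)'$ is nondecreasing and bounded by $m\Lambda$. Let $w_j$ be the density of $Q-\gamma p_jY_j$. Given $Q=x$, the density of $Y_j$ is $g(y)w_j(x-\gamma p_jy)/f(x)$. Since $w_j$ is log-concave, for $x<x'$ the ratio of the density at $x'$ to that at $x$ is nondecreasing in $y$. Hence $\mathcal K$ preserves nondecreasing functions. Integration by parts gives
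\begin{equation}\label{eq:score}
\E[\sigma_g(Y_j)\mid Q=x]=\gamma p_j\sigma_f(x),\qquad\text{so}\qquad\mathcal K\sigma_g=\gamma\theta^2\sigma_f .
\end{equation}
Write $F\prec\sigma$ if both $\sigma+F$ and $\sigma-F$ are nondecreasing. By Lemma \ref{lem:laws}, $\sigma_{g^+}-\sigma_f$ is nondecreasing. Therefore
\begin{equation}\label{eq:cone}
F\prec A\sigma_g\quad\Longrightarrow\quad\mathcal KF\prec A\theta^2\sigma_{g^+}.
\end{equation}

It remains to show that $\mathcal KF\prec C\,\spanv F\,\sigma_{g^+}$ for every bounded $F$. The lemma then follows by iterating \eqref{eq:cone}, because the scores are bounded.

Fix $j$ and $x<x'$. Let $\Phi_x,\Phi_{x'}$ be the conditional distribution functions of $Y_j$, and let $v$ be the total variation distance of the two laws. By the monotone likelihood ratio, $\Phi_x-\Phi_{x'}$ is a concave function of $\Phi_x$ that vanishes at $0$ and $1$ and has maximum $v$. So \eqref{eq:score} gives
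\[
\gamma p_j\big(\sigma_f(x')-\sigma_f(x)\big)=\int(\Phi_x-\Phi_{x'})\,d\sigma_g\ge v\int\min(\Phi_x,1-\Phi_x)\,d\sigma_g .
\]
We claim that the last integral is at least $c$. The variance of $g$ is bounded, so $g\ge c$ at some point within distance $C$ of $\mu$. For a large constant $M$, the density is at most half of this value at some point of $[\mu+M-1,\mu+M]$, and likewise on the left. Hence $\sigma_g(\mu+M)-\sigma_g(\mu-M)\ge c$. Also $g(y)\ge ce^{-m\Lambda|y-\mu|}$, so \eqref{eq:dom} gives $\min(\Phi_x,1-\Phi_x)\ge c$ on $[\mu-M,\mu+M]$. This proves the claim. Consequently $|\mathcal KF(x')-\mathcal KF(x)|\le C\,\spanv F\,(\sigma_f(x')-\sigma_f(x))$, as required.
\end{proof}

\begin{lemma}\label{lem:tree}
There is a number $d=d(\gamma)$ such that $\E\exp\big(c|\Delta_t(o)-d|/\theta^t\big)\le C$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We first prove the bound with $d_t=\E\Delta_t(o)$ in place of $d$. It is clear for $t=0$. For $t\ge1$, differentiating the root value in $\lambda$ gives
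\[
\Delta_t(o)=\int_0^1W_\lambda\,d\lambda,\qquad W_\lambda=\sum_{x\text{ leaf}}\omega_x\xi_x .
\]
Fix $\lambda>0$, and reveal the values $Y_x$ of the selected nodes from the root downwards. Given the action values of a node, the data of its actions are independent, each conditioned on its own action value. So the values of the $b$ selected children of $x$ have the conditional law given $Q=Y_x$. Given these values, their subtrees are independent, each conditioned on its own value.

Let $F_0(\lambda\xi)=\xi-\E\xi$ and $F_i=\mathcal K_iF_{i-1}$, where $\mathcal K_i$ is the operator of the step to height $i$. By \eqref{eq:dom}, $|F_1|\le C$. By Lemma \ref{lem:meanfield}, $\spanv{F_i}\le C\theta^{2i}$ for $i\ge1$. Writing $xj$ for the selected children of $x$, we obtain the martingale decomposition
\[
W_\lambda-\E W_\lambda=F_t(Y_o)-\E F_t(Y_o)+\sum_{i=1}^t\ \sum_{x\text{ of height }i}\omega_x\Big(\sum_jp_jF_{i-1}(Y_{xj})-F_i(Y_x)\Big).
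\]
The root term is at most $C\theta^{2t}$ in absolute value. Every other term has the form $\omega_x\theta^{2i}Z_x$, where $Z_x$ is conditionally centered and $\E[e^{c|Z_x|}\mid\text{past}]\le C$. For $i\ge2$ this holds because $Z_x$ is bounded, and for $i=1$ it follows from \eqref{eq:dom} and $\beta<\Lambda$. Thus $\E[e^{yZ_x}\mid\text{past}]\le e^{Cy^2}$ for $|y|\le c$. The squared coefficients sum to
\[
\sum_{i=1}^t\theta^{2(t-i)}\theta^{4i}\le C\theta^{2t}.
\]
It follows that $\E\exp(c|W_\lambda-\E W_\lambda|/\theta^t)\le C$, uniformly in $\lambda$. Jensen's inequality gives the same bound for $\Delta_t(o)-d_t$.

By \eqref{eq:residual}, $\Delta_{t+1}(o)$ is a convex combination of $mb$ copies of $\Delta_t(o)$. Hence $|d_{t+1}-d_t|\le C\theta^t$, and we may replace $d_t$ by its limit $d$.
\end{proof}

\subsection{The first iterations on the graph} \label{ssec:graph}

Draw an edge from $s$ to each $X_j(s,a)$. Let $N_t(s)$ be the union of the directed walks of length at most $t$ from $s$. In this subsection, cycles are undirected and include loops and parallel edges. If $N_t(s)$ is a tree, then given the graph, $(\Delta_i(s))_{i\le t}$ has the same law as $(\Delta_i(o))_{i\le t}$. Put $t_0=\lfloor\kappa\log n\rfloor$ and $\bar V=V_{t_0}-\E V_{t_0}(o)\one$.

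\begin{lemma}\label{lem:graph}
For a small enough constant $\kappa>0$, the following hold with high probability.
\begin{itemize}
\item[(a)] Every $N_{t_0}(s)$ contains at most one cycle.
\item[(b)] $\spanv{\Delta_t}\le C\theta^t\log n$ for all $t\le t_0$.
\item[(c)] The states for which $N_{t_0}(s)$ is not a tree contribute $o(n)$ to $\sum_s\big(e^{\Lambda|\bar V(s)|}+e^{\Lambda|T\bar V(s)|}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $N_{t_0}(s)$ has at most $R=(mb)^{t_0+1}$ vertices and at most $R$ edges. In a breadth-first search, each edge hits a known vertex with probability at most $R/n$. So (a) fails with probability at most $n(R^2/n)^2=o(1)$. By Markov's inequality, with high probability at most $R^3$ of these neighborhoods are not trees. Condition on a graph with both properties.

We claim that, for $1\le i\le t_0$, at most one edge leaving a state $u$ ends in a state $u'$ such that $N_{i-1}(u')$ is not a tree. Suppose there are two. Then both neighborhoods contain the unique cycle of $N_i(u)$. If one of the edges is not on the cycle, it is a bridge and the cycle lies beyond it. The same is then true of the other edge, which is impossible. If both are on the cycle, then $u$ is reachable from their ends, so the cycle is directed. But a directed cycle has only one edge leaving $u$. This proves the claim.

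Let $Z(s)$ be the maximum of $|\Delta_i(u)-d|/\theta^i$ over the pairs with $u\in N_{t_0}(s)$, $i\le t_0$ and $N_i(u)$ a tree. For $u\in N_{t_0-i}(s)$ we have
\begin{equation}\label{eq:onecycle}
|\Delta_i(u)-d|\le\frac{Z(s)\,\theta^i}{\theta-p_*}.
\end{equation}
Indeed, this is clear for $i=0$. By \eqref{eq:residual}, the claim and induction, the left side is at most $Z(s)\theta^{i-1}\big(1+p_*/(\theta-p_*)\big)$, which equals the right side.

Lemma \ref{lem:tree} and a union bound give $\max_sZ(s)\le C\log n$, which proves (b). The states in (c) involve at most $R^5$ pairs $(u,i)$, so for all of them $Z(s)\le C\log R$, with $C$ independent of $\kappa$. Summing \eqref{eq:onecycle} over $i$ gives $|\bar V(s)|\le C\log R$ at these states. The same holds for $T\bar V(s)$, since $\E V_{t_0+1}(o)-\gamma\E V_{t_0}(o)$ is bounded by \eqref{eq:bootstrap}. Their contribution is at most $R^C$, which is $o(n)$ for small $\kappa$.
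\end{proof}

\subsection{The law of the instance given its solution} \label{ssec:planting}

Let $J=I-\one\one^\top/n$. A \emph{solution} is a vector $h$ with $h=T(Jh)$; this is a normalization of $V^*$. If the gaps of $h$ are positive, let $P$ be the transition matrix of its selected actions, and put
\[
\chi(z)=\det(I-zPJ).
\]
The matrix $PJ=P-\one\one^\top/n$ has the eigenvalues of $P$, with one eigenvalue $1$ replaced by $0$. In particular $\chi(\gamma)\ge0$. We call $h$ \emph{nondegenerate} if its gaps are positive and $\chi(\gamma)>0$.

For $\gamma<1$ there is exactly one solution, because $T$ contracts the span. For $\gamma=1$ there is at most one nondegenerate solution, because such a solution continues to a solution for all slightly smaller $\gamma$. Also, almost surely, any solution attained by actions with $\chi(\gamma)>0$ has positive gaps. Indeed, for each choice of successors and of these actions, $h$ is determined by the rewards of the chosen actions, while a tie involves the reward of another action.

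For $h\in\mathbb R^n$, define a probability law $\Prob_h$ under which the states are \emph{independent}. The data of state $s$ are its successors, a distinguished action $a_s$, and numbers $q(s,a)$ for $a\ne a_s$. We set $q(s,a_s)=h(s)$, and take the density of the data to be proportional to
\begin{equation}\label{eq:planted}
\mathbf 1\{a_s\text{ is selected by }q(s,\cdot)\}\prod_a\varphi\big(q(s,a)-\gamma P_a(s)Jh\big).
\end{equation}
The rewards are $r(s,a)=q(s,a)-\gamma P_a(s)Jh$, so that $h$ is a solution. Let $w(h)$ be the product of the normalizing constants of \eqref{eq:planted}.

\begin{lemma}\label{lem:planting}
For every measurable set $\mathcal E$ of pairs consisting of a vector and an instance,
\[
\Prob\big(\text{a nondegenerate solution exists and the pair is in }\mathcal E\big)=\int w(h)\,\E_h[\chi(\gamma)\mathbf 1_{\mathcal E}]\,dh .
\]
\end{lemma}

\begin{proof}
Fix the successors and the selected actions, with $\chi(\gamma)>0$. The map $q\mapsto r$, where $h(s)=q(s,a_s)$, is linear and block triangular. Its diagonal blocks are $I-\gamma PJ$ and an identity, so its Jacobian is $\chi(\gamma)$. Change variables, and sum over successors and selected actions. No instance is counted twice, because the nondegenerate solution is unique.
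\end{proof}

The next lemma concerns matrices with independent rows. It is proved in Appendix \ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
Let $P_{su}=\sum_jp_j\mathbf 1\{X_{sj}=u\}$, where the tuples $(X_{s1},\dots,X_{sb})$ are independent. Suppose that there is a probability vector $\nu$ with $\min\nu\ge c/n$ and $\max\nu\to0$ such that
\begin{equation}\label{eq:hyp1}
\Prob(X_{s1}=u_1,\dots,X_{sb}=u_b)\le C\nu_{u_1}\cdots\nu_{u_b}.
\end{equation}
Suppose also that $K=\E P$ satisfies
\begin{equation}\label{eq:hyp2}
\limsup_{n\to\infty}|\tr K^\ell-1|\le C\theta^\ell\qquad\text{for every }\ell\ge1 .
\end{equation}
Then, for large $n$, $\E\chi(\gamma)\ge c$ and $\E\chi(\gamma)^2\le C$ for all $\gamma\in(0,1]$. For each $\rho\in(\theta,1)$, with high probability $\spanv{P^tF}\le n^4\rho^t\spanv F$ for all $t$ and $F$.
\end{lemma}

\begin{lemma}\label{lem:solution}
Fix $c_1>0$ and put $\delta=n^{-c_1}$. There are constants $c_2\in(0,\kappa)$ and $N$ with the following property. For each $\rho\in(\theta,1)$, with high probability, any nondegenerate solution with $\spanv{h-V_{t_0}}\le\delta$ satisfies:
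\begin{itemize}
\item[(a)] $\spanv{P^tF}\le n^4\rho^t\spanv F$ for all $t$ and $F$;
\item[(b)] all its gaps exceed $n^{-2}$;
\item[(c)] for $\ell=\lfloor c_2\log n\rfloor$, every $N_\ell(s)$ contains at most $N$ states of gap at most $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The empirical law of $h$.} It suffices to show that every subsequence of $n$ has a further subsequence along which the statement holds. By Lemma \ref{lem:laws} and \eqref{eq:bootstrap}, we may assume that $\gamma\to\gamma_\infty$ and that $V_{t_0+1}(o)-\gamma\E V_{t_0}(o)$ converges in law. Call the limit $g$ and its mean $\mu$. By Lemma \ref{lem:tree}, $V_{t_0}(o)-\E V_{t_0}(o)$ converges to the centered version of $g$. So one step of the recursion with discount $\gamma_\infty$ maps the centered version of $g$ to $g$. By (F1) and Lemma \ref{lem:laws}, $g$ meets the hypotheses of Lemma \ref{lem:meanfield}.

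Two random states have disjoint tree neighborhoods with high probability. By Chebyshev's inequality, the empirical laws of $T\bar V$ and of $\bar V$ therefore converge in probability to $g$ and to its centered version. The averages of $e^{\beta'|\cdot|}$ converge too: Lemma \ref{lem:laws} gives uniform integrability at states with tree neighborhoods, and Lemma \ref{lem:graph}(c) handles the others. In particular, the mean of $\bar V$ tends to zero. For a solution with $\spanv{h-V_{t_0}}\le\delta$, it follows that
\[
\|h-T\bar V\|_\infty\le\|Jh-\bar V\|_\infty\to0 .
\]
Hence there are deterministic sets $\mathcal H_n$, containing any such solution with high probability, with the following property. Along every sequence $h\in\mathcal H_n$, the empirical law of $h$ converges to $g$, and $n^{-1}\sum_se^{\beta'|h(s)|}\le C$.

\emph{The law $\Prob_h$.} Fix such a sequence and put $v=Jh$. Under $\Prob_h$, the successors $(u_1,\dots,u_b)$ of the selected action at $s$ have probability proportional to $\varphi(h(s)-\gamma\sum_jp_jv(u_j))$. Applying \eqref{eq:dom} to the empirical law of $v$ gives \eqref{eq:hyp1}, with $\nu_u$ proportional to $e^{\beta|v(u)|}$. The conditions on $\nu$ follow from the moment bound and $\beta<\beta'$.

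Write $K_{su}=\psi_n(h(s),h(u))/n$, where, for independent uniform states $U_1,\dots,U_b$ and $\bar h$ the mean of $h$,
\[
\psi_n(x,y)=\sum_jp_j\frac{\E\varphi\big(x-\gamma p_j(y-\bar h)-\gamma\sum_{i\ne j}p_iv(U_i)\big)}{\E\varphi\big(x-\gamma\sum_ip_iv(U_i)\big)}\le Ce^{\beta|y|}.
\]
Since $\varphi$ is positive, bounded and Lipschitz, $\psi_n$ converges locally uniformly to a function $\psi$. Up to translation by $\mu$, the kernel $\psi(x,y)g(y)\,dy$ is the operator $\mathcal K$ of the limiting step. Let $\psi^{(\ell)}(\cdot,y)=\mathcal K^{\ell-1}\psi(\cdot,y)$ be its $\ell$-step density. By uniform integrability,
\[
\tr K^\ell\to\int\psi^{(\ell)}(y,y)g(y)\,dy .
\]
Lemma \ref{lem:meanfield} gives $|\psi^{(\ell)}(y,y)-\psi^{(\ell)}(0,y)|\le C\theta^{2\ell}e^{\beta|y|}$, and $\int\psi^{(\ell)}(0,y)g(y)\,dy=1$. This proves \eqref{eq:hyp2}. By Lemma \ref{lem:matrix}, (a) holds with high probability under $\Prob_h$.

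Next consider two actions at $s$. One of them, say $a$, is not selected. Condition on the sign of $q(s,a)-h(s)$ and on all other data. Then $q(s,a)$ has a $\Lambda$-log-Lipschitz density on a half-line, and such a density is at most $\Lambda$. So the gap at $s$ is at most $x$ with probability at most $Cx$, which gives (b). Choose $c_2$ so that $(mb)^{\ell+1}\le\delta^{-1/2}$ for large $n$. Exploring $N_\ell(s)$ reveals at most $\delta^{-1/2}$ states, each with data independent of the earlier ones. It meets $N$ gaps of size at most $\delta$ with probability at most $(C\delta^{1/2})^N$, which is below $n^{-2}$ for large $N$. This gives (c).

\emph{Transfer.} Let $\mathcal E$ be the event that one of (a)--(c) fails. By Cauchy--Schwarz and Lemma \ref{lem:matrix}, uniformly over $h\in\mathcal H_n$,
\[
\E_h[\chi(\gamma)\mathbf 1_{\mathcal E}]\le C\Prob_h(\mathcal E)^{1/2}=o(1)\cdot\E_h\chi(\gamma).
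\]
Now apply Lemma \ref{lem:planting}, which also gives $\int w(h)\E_h\chi(\gamma)\,dh\le1$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:spectrum} and \ref{thm:main}} \label{ssec:final}

Set $4c_1=\kappa\log(1/\theta)$ and $\delta=n^{-c_1}$, so that $\theta^{t_0}\le C\delta^4$. All the statements below hold with high probability.

\emph{A nearby solution.} Use primes for the same instance with discount $\gamma'=\gamma(1-\delta^2)$. Its solution $h'$ exists and is nondegenerate. By Lemma \ref{lem:graph}(b),
\[
\spanv{h'-V'_{t_0}}\le\frac{\spanv{V'_{t_0+1}-V'_{t_0}}}{1-\gamma'}\le C\delta^2\log n .
\]
So Lemma \ref{lem:solution} applies to $h'$, and we use it with the rate $\rho_0=(1+\theta)/2$. Since $\max|r|\le C\log n$, we also have $\|V_{t_0}-V'_{t_0}\|_\infty\le C\delta^2t_0^2\log n$. Hence $\spanv{V_{t_0}-h'}=o(\delta)$.

\emph{Contraction near $h'$.} Let $\mathcal B$ be the set of states where the gap of $h'$ is at most $2\delta$. Lemma \ref{lem:solution}(c), used with $c_1/2$ in place of $c_1$, shows that every $N_\ell(s)$ contains at most $N$ states of $\mathcal B$. Call a matrix \emph{admissible} if each row $s$ is a convex combination of the rows $P_a(s)$, and equals the row of $P'$ when $s\notin\mathcal B$.

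Consider a chain driven by admissible matrices $A_1,\dots,A_L$. In a graph with at most one cycle, there are at most two directed walks of a given length between two given vertices. Conditioning on the state $\ell$ steps earlier, we see that at each time $i\ge\ell$ the chain is in $\mathcal B$ with probability at most $2Np_*^\ell$. From time $\ell$ on, we can couple it with a chain driven by $P'$ until it meets $\mathcal B$. Therefore, for $L=\lceil C\log n\rceil$ with $C$ large,
\begin{equation}\label{eq:robust}
\spanv{A_1\cdots A_LF}\le\big(n^4\rho_0^{L-\ell}+4NLp_*^\ell\big)\spanv F\le n^{-c}\spanv F .
\end{equation}

\emph{The iterates stay near $h'$.} Suppose $\spanv{V-h'}\le\delta$. Compare the action values of $V$ at discount $\gamma$ with those of $h'$ at discount $\gamma'$. At each state their difference has span at most $\delta+\delta^2\spanv{h'}$, which is less than $2\delta$ because $\spanv{h'}\le C\log^2n$. So the same actions are selected outside $\mathcal B$.

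Thus, as long as $V_{t_0},\dots,V_t$ are within $\delta$ of $h'$ in span, the matrices $M_{t_0+1},\dots,M_t$ in \eqref{eq:residual} are admissible, and
\begin{equation}\label{eq:second}
\spanv{\Delta_i}\le C\theta^{t_0}n^{-c\lfloor(i-t_0)/L\rfloor}\log n\qquad\text{for }t_0\le i\le t .
\end{equation}
These bounds sum to at most $CL\delta^4\log n=o(\delta)$, so $V_{t+1}$ is also within $\delta$ of $h'$. By induction, \eqref{eq:second} holds for all $i\ge t_0$.

\emph{The limit.} It follows that $JV_t$ converges to a vector $v$, and $h=Tv$ is a solution within $o(\delta)$ of $V_{t_0}$ in span. Any matrix of actions attaining $Tv$ is admissible, so \eqref{eq:robust} gives $\chi(\gamma)>0$. Hence $h$ is nondegenerate. Lemma \ref{lem:solution}(a),(b) now prove Theorem \ref{thm:spectrum} with $V^*=h$, except for uniqueness, which is shown in Appendix \ref{app:lr}.

\emph{The rates.} We have $\spanv{V_{t+1}-V_t}=\gamma^t\spanv{\Delta_t}$ and $\spanv{e_t}\le\gamma^t\sum_{i\ge t}\spanv{\Delta_i}$. Lemma \ref{lem:graph}(b) and \eqref{eq:second} give the upper bound in \eqref{eq:sharp} for $t\le t_0/2$. Since $t_0$ and $L$ are both of order $\log n$, they also give \eqref{eq:uniform}.

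For some $t_1\le C\log n$, we thus have $\spanv{e_t}\le\gamma^tn^{-2}$ for all $t\ge t_1$. From then on the greedy policy is $\pi^*$, and $e_{t+1}=\gamma P^*e_t$ up to a constant vector. Hence
\[
\spanv{e_t}\le n^4\gamma^t\rho^{t-t_1}\le n^4\theta^{-t_1}(\gamma\rho)^t .
\]
This is \eqref{eq:late} for $t\ge t_1$; for $t<t_1$ it follows from \eqref{eq:uniform}. Since $\spanv{V_{t+1}-V_t}\le2\spanv{e_t}$, the bound transfers to $V_{t+1}-V_t$. The same inequality reduces the lower bound in \eqref{eq:sharp} to $\spanv{\Delta_t}\ge c\theta^t$ for $t\le t_0$, which is proved in Appendix \ref{app:lower}. \textbf{Q.E.D.}

\section{Conclusion} \label{sec:conclusion}

On sparse random MDPs and turn-based stochastic games, Value Iteration converges geometrically at a rate that stays away from one for every discount factor, and the mixing of the optimal policy does not have to be assumed. The speed-up is the Euclidean norm $\theta$ of the transition probabilities of an action.

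We have shown that the rate $\gamma\theta$ is exact for the first $c\log n$ iterations and is, up to $o(1)$, an upper bound on the asymptotic rate. We have not proved a matching lower bound on the second eigenvalue, and we have not found the best constant in the $\mathcal O(\log n)$ time needed to identify the policy. Exactly Gaussian or uniform rewards, and random vectors $p$, are also not covered.

\appendix

\section{Theorem proofs}

\subsection{Proof of Lemma \ref{lem:matrix}} \label{app:matrix}

Fix $\theta<\rho_1<\rho_2<\rho$; constants may depend on these numbers. Let $D_{su}=\sum_jp_j^2\Prob(X_{sj}=u)$. The rows of $D$ sum to $\theta^2$, and $D_{su},K_{su}\le C\nu_u$. Hence $\tr D^\ell\le C\theta^{2\ell}$.

\emph{Step 1: second moments.} We show that
\begin{equation}\label{eq:moments}
\E|\chi(z)|^2\le C\quad\text{for }|z|\le1/\rho_1,\qquad
\E|\chi_{su}(z)|^2\le Cn\quad\text{for }1\le|z|\le1/\rho_1,
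\end{equation}
where $\chi_{su}(z)$ are the cofactors of $I-zPJ$.

The second moment matrix of row $s$ of $P$ is $\diag(D_{s\cdot})+O_s$, where $O_s$ is symmetric and $0\le O_s(u,u')\le C\nu_u\nu_{u'}$. Choose $\eta>0$ with $\theta^2+\eta<\rho_1^2$. Applying $x\le\eta+x^2/(4\eta)$ to the matrix $\diag(\nu)^{-1/2}O_s\diag(\nu)^{-1/2}$ gives
\[
O_s\preceq\eta\diag(\nu)+\Gamma_s,\qquad\Gamma_s=\frac{O_s\diag(\nu)^{-1}O_s}{4\eta},\qquad\Gamma_s(u,u)\le C\nu_u^2 .
\]
A determinant or a cofactor is affine in each row. Its second moment therefore depends on an independent row only through the mean and covariance of that row, and is monotone in the covariance. So we may replace $PJ$ by $B+G$, where $B$ and $G$ are independent Gaussian matrices as follows. The rows of $B$ are independent, with the means of the rows of $PJ$ and covariances $\Gamma_s$; thus $\E B_{su}^2\le C\nu_u^2$. The entries of $G$ are independent and centered, with variances $\tilde D_{su}=D_{su}+\eta\nu_u$.

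Distinct multilinear monomials in the entries of $G$ are orthogonal. Hence
\begin{equation}\label{eq:expand}
\E|\det(I-zB-zG)|^2=\sum_{\pi:U\to U'}\E|\chi_{U,U'}|^2\prod_{s\in U}|z|^2\tilde D_{s\pi(s)} .
\end{equation}
The sum is over bijections between subsets of $\mathcal S$, and $\chi_{U,U'}$ is the minor of $I-zB$ with rows $U$ and columns $U'$ deleted.

Let $j=|U\setminus U'|$. Expanding along the identity entries writes $\chi_{U,U'}$ as a signed sum over the sets $S$ disjoint from $U\cup U'$. The term for $S$ is the minor of $-zB$ with rows $S\cup(U'\setminus U)$ and columns $S\cup(U\setminus U')$. Divide each column $u$ by $\nu_u$ and apply Hadamard's inequality to the independent rows. Since $\sum_{|S|=i}\prod_{u\in S}\nu_u\le1/i!$ and $(i+j)^{i+j}\le(2e)^{i+j}i!\,j!$, we get
\[
\big(\E|\chi_{U,U'}|^2\big)^{1/2}\le\prod_{u\in U\setminus U'}\nu_u\ \sum_{i\ge0}\frac{(C(i+j))^{(i+j)/2}}{i!}\le C^{j+1}\sqrt{j!}\prod_{u\in U\setminus U'}\nu_u .
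\]

The graph of $\pi$ consists of disjoint cycles and of $j$ paths starting at the points of $U\setminus U'$. We bound \eqref{eq:expand} by dropping the disjointness. The rows of $|z|^2\tilde D$ sum to at most $(\theta^2+\eta)/\rho_1^2<1$, so the paths from any given point have total weight at most $C$. The families of cycles have total weight at most $\exp(\sum_\ell|z|^{2\ell}\tr\tilde D^\ell/\ell)\le C$, because $\tr\tilde D^\ell\le C(\theta^2+\eta)^\ell$. Therefore \eqref{eq:expand} is at most
\[
C\sum_{j\ge0}C^jj!\,\frac{(\sum_u\nu_u^2)^j}{j!},
\]
which is bounded because $\max\nu\to0$. Finally, the determinant is affine in $G_{su}$, with slope $-z$ times the cofactor. So $|z|^2\tilde D_{su}\E|\chi_{su}(z)|^2\le C$. As $\tilde D_{su}\ge c/n$, this proves \eqref{eq:moments}.

\emph{Step 2: traces.} Fix an integer $L$. Consider the directed graph with an edge from $s$ to $X_{sj}$, labelled $j$. By \eqref{eq:hyp1}, a given labelled subgraph on $i$ vertices is present with probability at most $C^i\prod_u\nu_u^{\mathrm{indeg}(u)}$. In a union of two distinct intersecting directed cycles, every in-degree is at least one and some in-degree is at least two. So the expected number of such pairs with lengths at most $L$ is $o(1)$. Let $\mathcal G$ be the event that there are none.

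Let $\omega(Z)$ be the product of the $p_j$ along a simple directed cycle $Z$. On $\mathcal G$, every closed walk of length $\ell\le L$ repeats one simple cycle, so
\[
\tr P^\ell=\sum_{i\mid\ell}\ i\sum_{Z\text{ present},\,|Z|=i}\omega(Z)^{\ell/i}.
\]
The term $i=\ell$ has mean $\tr K^\ell+o(1)$. Since disjoint cycles appear independently, its variance is at most $\ell\tr D^\ell+o(1)$. A term with $i\le\ell/2$ has mean at most $p_*^{\ell-2i}\tr D^i\le C\theta^\ell$. Put $\zeta_\ell=\tr (PJ)^\ell=\tr P^\ell-1$. Using \eqref{eq:hyp2}, we obtain
\begin{equation}\label{eq:traces}
\E\big[|\zeta_\ell|\mathbf 1_{\mathcal G}\big]\le C\ell\theta^\ell+o(1)\qquad\text{for }\ell\le L,
\end{equation}
with $C$ independent of $L$.

\emph{Step 3: no zeros.} Let $A\ge1$. By \eqref{eq:moments}, Cauchy's formula, \eqref{eq:traces} and Markov's inequality, with probability at least $1-C/A-o(1)$ we have
\[
\max_{|z|\le1/\rho_2}|\chi(z)|\le A\qquad\text{and}\qquad|\zeta_\ell|\le A\rho_1^\ell\ \text{ for all }\ell\le L .
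\]
Then $\hat\chi(z)=\exp(-\sum_{\ell\le L}\zeta_\ell z^\ell/\ell)$ has modulus between $e^{-CA}$ and $e^{CA}$ for $|z|\le1/\rho_2$. Its Taylor coefficients agree with those of $\chi$ up to order $L$. By the Schwarz lemma,
\[
|\chi(z)-\hat\chi(z)|\le(A+e^{CA})(\rho_2/\rho)^L\qquad\text{for }|z|\le1/\rho .
\]
Taking $L$ large in terms of $A$, we conclude that
\begin{equation}\label{eq:nozeros}
\Prob\Big(\min_{|z|\le1/\rho}|\chi(z)|\ge\tfrac12e^{-CA}\Big)\ge1-C/A-o(1).
\end{equation}
Since $\chi(\gamma)\ge0$, this gives $\E\chi(\gamma)\ge c$. The second moment bound is part of \eqref{eq:moments}.

\emph{Step 4: powers.} By \eqref{eq:nozeros}, with high probability $|\chi|\ge1/n$ on the disc $|z|\le1/\rho$. By \eqref{eq:moments} and Markov's inequality, with high probability the average of $\sum_{s,u}|\chi_{su}(z)|$ over its boundary is at most $n^3$. Apply Cramer's rule and Cauchy's formula to $(I-zPJ)^{-1}=\sum_tz^t(PJ)^t$. This gives $\sum_{s,u}|(PJ)^t_{su}|\le n^4\rho^t$ for all $t$. Since $P^tF-(PJ)^tF$ is constant, and we may assume $\|F\|_\infty=\spanv F/2$, the lemma follows. \qed

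\subsection{Proof of the lower bound in Theorem \ref{thm:main}} \label{app:lower}

We first show that $\Var\Delta_t(o)\ge c\theta^{2t}$ on the tree of Subsection \ref{ssec:tree}. Let $\omega^0$ and $\omega^1$ be the weights for $\lambda=0$ and $\lambda=1$. The weights $\omega^0$ do not depend on the leaf variables $\xi$.

Call a node \emph{unstable} if different actions are selected there for $\lambda=0$ and $\lambda=1$. At a fixed node of height $i\ge1$, the gap for $\lambda=0$ is at most $\theta^{i/2}$ with probability at most $C\theta^{i/2}$, because $\varphi$ is bounded. By Lemma \ref{lem:tree}, the change in the action values has span at least $\theta^{i/2}$ with probability at most $C\theta^{i/2}$. So the node is unstable with probability at most $C\theta^{i/2}$.

Now follow a random path from the root that takes the actions selected for $\lambda=0$ and picks child $j$ with probability $p_j^2/\theta^2$. The subtree at its node of height $i$ has the unconditional law, reweighted by a function of the value $y$ of that node for $\lambda=0$. By \eqref{eq:dom}, this function is at most $Ce^{\beta|y-\E Y^{(i)}|}$. By H\"older's inequality and Lemma \ref{lem:laws}, the node is unstable with probability at most $C\theta^{ci}$. So there is a constant $i_0$ such that, with probability at least $1/2$, the path has no unstable node of height above $i_0$. If $t<i_0$, replace $i_0$ by $t$.

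Let $\sigma$ be the score of the density of $\xi$; it is bounded and has mean zero. Put
\[
Z=\sum_{x\text{ of height }i_0}\omega^0_x\sum_{y\text{ leaf below }x}\sigma(\xi_y).
\]
Then $\E Z=0$ and $\E Z^2\le C\theta^{2t}$. Since $\partial\Delta_t(o)/\partial\xi_y=\omega^1_y$, integration by parts gives
\[
\E[\Delta_t(o)Z]=\E\sum_{x\text{ of height }i_0}\omega^0_x\omega^1_x\ge\tfrac12\theta^{2(t-i_0)} .
\]
By Cauchy--Schwarz, $\Var\Delta_t(o)\ge c\theta^{2t}$.

By Lemma \ref{lem:tree} and the Paley--Zygmund inequality, two independent copies of $\Delta_t(o)$ differ by at least $c\theta^t$ with probability at least $c$. Fix $\lceil\log n\rceil$ disjoint pairs of states. With high probability, their neighborhoods of radius $t_0$ are disjoint trees. Given this, $\spanv{\Delta_t}<c\theta^t$ has probability at most $n^{-c}$ for each $t\le t_0$. A union bound finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lr}} \label{app:lr}

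Work modulo constant vectors, with the $V^*$ constructed in Subsection \ref{ssec:final}. The update is nonexpansive in span and fixes $V^*$. On the invariant ball $\spanv e\le n^{-2}$ the greedy policy is $\pi^*$, so the error is multiplied by $(1-\alpha)I+\alpha\gamma P^*$. By the binomial theorem, $t$ iterations started in this ball multiply the span by at most $n^4(1-\alpha+\alpha\gamma\rho)^t$. Choose $t_2$ such that this factor is at most $1/2$.

For an error $e$ outside the ball, let $\tilde e$ be its positive multiple with span $n^{-2}$. By nonexpansiveness, after $t_2$ iterations the error has span at most
\[
\spanv{e-\tilde e}+\tfrac12\spanv{\tilde e}=\spanv e-\tfrac12n^{-2}.
\]
So every orbit enters the ball, which proves the theorem. In particular, there is no other fixed point modulo constants. This is the uniqueness claim of Theorem \ref{thm:spectrum}. \qed

\end{document}
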